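# Almost Everywhere Convergence of the Hybrid Steepest-Descent Method for Order-Preserving Mappings in $L_p$: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

The hybrid steepest-descent method $x_{n+1}=T(x_n-\alpha_n\mathcal Fx_n)$ converges in the norm of $L_p$, $1<p<\infty$, under standard assumptions. We determine when it also converges almost everywhere. Let $T$ be nonexpansive with a fixed point and let $I-\mathcal F$ be $\kappa$-Lipschitzian with $\kappa<1$. Assume that both are order-preserving self-mappings of a closed convex sublattice of $L_p$, and let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. We prove that the method converges almost everywhere for all such data if and only if $p\ge2$ and $\kappa<1-1/p$. If $T$ is required to be a linear operator on $L_p$, the exact condition is $\kappa<1-1/p$ alone. In the convergent cases we also obtain a maximal inequality. Applications are given to certain sequences of nearly nonexpansive mappings and to order-preserving resolvents.

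## 1. Introduction

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, let $1<p<\infty$, and let $C$ be a nonempty closed convex subset of the real space $L_p=L_p(\mu)$. Write $J_px=|x|^{p-2}x$, and let $F[T]$ denote the fixed point set of a mapping $T$.

*Problem 1.1.* Given a nonexpansive mapping $T:C\to C$ with $F[T]\neq\emptyset$ and a strongly accretive operator $\mathcal F$, find $x^*\in F[T]$ such that
$$\int \mathcal Fx^*\,J_p(v-x^*)\,d\mu\ge0\quad\forall v\in F[T].\tag{1.1}$$

Yamada [1] solved this problem in Hilbert spaces by the hybrid steepest-descent method
$$x_{n+1}=T(x_n-\alpha_n\mathcal Fx_n),\qquad x_1\in C.\tag{1.2}$$
Sahu, Wong, and Yao [2] proved strong convergence of (1.2) in a class of Banach spaces containing these $L_p$ spaces. Their hypotheses make $I-\mathcal F$ a contraction of $C$ into itself, and their model step sizes [2, Remark 4.5] are
$$\alpha_n=(n+1)^{-a},\qquad 0<a\le1.\tag{1.3}$$
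In $L_p$ the iterates are functions, and norm convergence does not prevent their values from being unbounded at almost every point.

*Question 1.2.* When does the sequence (1.2) converge almost everywhere to the solution of Problem 1.1?

This question contains the pointwise ergodic theorem. If $\mathcal Fx=x-f$, then $y_n=x_n-\alpha_n\mathcal Fx_n$ is Halpern's iteration [3]. If moreover $T$ is linear, $a=1$, and $x_1=Tf$, then $y_n=(n+1)^{-1}\sum_{k=0}^nT^kf$. Akcoglu [4] proved the following.

**Theorem 1.3.** *If $T$ is a positive linear contraction of $L_p$, $1<p<\infty$, then these averages converge almost everywhere and are dominated by a function in $L_p$.*

Positivity cannot be omitted in $L_2$ (Burkholder [5]), so it is natural to consider order-preserving mappings. For nonlinear mappings of this kind, Krengel [6] showed that Cesàro means need not converge almost everywhere. Lin and Wittmann [7] and Wittmann [8] studied instead the averages $S_nf/(n+1)$, where $S_0f=f$ and $S_{n+1}f=f+TS_nf$. They obtained maximal and pointwise theorems under joint $L_1$ and $L_\infty$ hypotheses and further conditions. Their averages agree with Halpern's iterates when $T$ is positively homogeneous, but in general they are a different process and do not solve Problem 1.1.

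For $0\le\kappa<1$, call $(C,T,\mathcal F)$ *$\kappa$-admissible* if

1. $C$ is a nonempty closed convex subset of $L_p$ that is closed under pointwise maxima and minima of pairs;
2. $T:C\to C$ is order preserving and nonexpansive, with $F[T]\ne\emptyset$;
3. $S=I-\mathcal F$ is an order-preserving $\kappa$-Lipschitzian mapping of $C$ into itself.

When we say that $T$ is *linear*, we also mean that $C=L_p$. The operator $\mathcal F$ may still be nonlinear. Our main result answers Question 1.2 for these classes.

**Theorem 1.4.** *Let $1<p<\infty$ and $0\le\kappa<1$, and fix step sizes (1.3).*

(a) *The sequence (1.2) converges almost everywhere for every $\sigma$-finite measure space, every $\kappa$-admissible triple, and every starting point if and only if*
$$p\ge2\quad\text{and}\quad\kappa<1-\frac1p.$$

(b) *The same holds for all $\kappa$-admissible triples with linear $T$ if and only if $\kappa<1-1/p$.*

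Neither threshold is visible in the theory of norm convergence. The positive part of (a) needs no homogeneity and no assumption in any norm other than that of $L_p$.

The paper is organized as follows. Section 2 collects the tools. Section 3 proves an inequality for decreasing chains, which is where the condition $p\ge2$ enters. Section 4 proves the convergence theorem, and Section 5 gives applications. Section 6 constructs the two counterexamples that complete the proof of Theorem 1.4.

## 2. Preliminaries and Notations

### 2.1. Order-Preserving Mappings

Throughout, $\|\cdot\|$ is the $L_p$ norm, and
$$r=p-1,\qquad q=\frac p{p-1},\qquad A=I-T.$$
Thus $1/q=1-1/p$. Relations between functions hold almost everywhere, $x\vee y$ is the pointwise maximum, and suprema of uncountable families are lattice suprema. We say that $x_n\to x$ *in order* if $\|\sup_{s\ge n}|x_s-x|\,\|\to0$, and similarly for a continuous parameter. For sequences this implies both norm and almost everywhere convergence.

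Let $G:C\to L_p$ be order preserving and $k$-Lipschitzian. Since $(Gx-Gy)^+\le G(x\vee y)-Gy$, we have
$$\|(Gx-Gy)^+\|\le k\|(x-y)^+\|.\tag{2.1}$$
Taking $G=T$ and using Hölder's inequality gives
$$\int(Ax-Ay)\big((x-y)^+\big)^r\ge0\quad\forall x,y\in C.\tag{2.2}$$
Order preservation also gives
$$x\ge y\quad\Longrightarrow\quad Ax\le Ay\ \text{ on }\{x=y\}.\tag{2.3}$$

### 2.2. Nonexpansive Mappings and Fixed Points

We state three known results for a closed convex set $C\subseteq L_p$ and a nonexpansive mapping $T:C\to C$ with a fixed point.

*Fact 2.1* (Reich [9]). For $u\in C$, the solution of $z_t=tu+(1-t)Tz_t$ converges in norm as $t\to0^+$. Its limit $Qu$ is the unique $z\in F[T]$ with $\int(u-z)J_p(v-z)\le0$ for all $v\in F[T]$. The mapping $Q$ is nonexpansive.

Hence, if $S=I-\mathcal F:C\to C$ is a contraction, Problem 1.1 has exactly one solution, the fixed point $x^*$ of $QS$.

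We say that $\{\alpha_n\}\subset(0,1)$ satisfies (C1) if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$. The sequences (1.3) satisfy (C1).

*Fact 2.2* (Xu [10]). If $R:C\to C$ has Lipschitz constant less than $1$ and (C1) holds, then every sequence in $C$ with $y_n=(1-\alpha_n)Ty_{n-1}+\alpha_nRy_{n-1}$ converges in norm to the fixed point of $QR$.

For the sequence (1.2), the points $y_n=(1-\alpha_n)x_n+\alpha_nSx_n$ satisfy this recursion with $R=ST$, and $x_{n+1}=Ty_n$. Thus $x_n\to x^*$ in norm.

*Fact 2.3* (Bruck [11]). If finitely many nonexpansive self-mappings of $C$ have a common fixed point, then any convex combination of them with positive weights has their common fixed point set as its fixed point set.

## 3. An Inequality for Decreasing Chains

The following proposition plays the role that Hopf's maximal lemma plays in linear ergodic theory.

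*Proposition 3.1.* Let $C$ and $T$ satisfy conditions 1 and 2 above, with $0\in C$ and $T0=0$. Assume that $p\ge2$ or that $T$ is linear. Let $0<\varepsilon<1$, and let $t_0,\dots,t_{m-1}>0$ satisfy $t_{j+1}\le\varepsilon^pt_j$. Suppose that $g\in L_p$, that $v_0\ge v_1\ge\dots\ge v_m=0$ belong to $C$, and that
$$Av_j\le t_j(g-v_j)\quad\text{on }\{v_j>v_{j+1}\},\qquad0\le j<m.\tag{3.1}$$
Then
$$\frac1q\|v_0\|^p\le\int\big((1-\varepsilon)^{-p}g^+-g^-\big)v_0^r.\tag{3.2}$$

*Proof.* We first assume that $p\ge2$.

*Step 1. A pointwise concave majorant.*

Fix $b\ge1$. Put $s_j=1-\varepsilon^j$ for $0\le j<m$ and $s_m=b$, and define
$$u_j=v_j\vee\bigvee_{i<j<k}\frac{(s_k-s_j)v_i+(s_j-s_i)v_k}{s_k-s_i}\in C.$$
Then $u_0=v_0$ and $u_m=0$. At almost every point of $\Omega$, the polygon through the points $(s_j,u_j)$ is the least concave majorant of the points $(s_j,v_j)$. Set
$$\sigma_{-1}=0,\qquad\sigma_j=\frac{u_j-u_{j+1}}{s_{j+1}-s_j}\quad(0\le j<m).$$
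Then $0\le\sigma_0\le\dots\le\sigma_{m-1}$. The vertices of a least concave majorant are data points. So if $j=0$, or wherever $\sigma_j>\sigma_{j-1}$, we have
$$u_j=v_j,\qquad\sigma_j=\min_{k>j}\frac{v_j-v_k}{s_k-s_j}.\tag{3.3}$$

By (2.2), $\int(Au_j-Au_{j+1})\sigma_j^r\ge0$. Summing by parts and using $Au_m=0$, we obtain
$$\sum_{j<m}\int Au_j\,(\sigma_j^r-\sigma_{j-1}^r)\ge0.$$
Where $\sigma_j>\sigma_{j-1}$, (3.3) shows that $v_j>v_{j+1}$, and (2.3) shows that $Au_j\le Av_j$. Therefore
$$\sum_{j<m}t_j\int(g-v_j)(\sigma_j^r-\sigma_{j-1}^r)\ge0.\tag{3.4}$$

*Step 2. Estimates for the slopes.*

Put $\xi_j=\min\{v_j-v_{j+1},\,v_j/b\}$. Since $s_k\le1$ for $k<m$, (3.3) gives $\sigma_0\ge\xi_0$. Next take $k=j+1$ and $k=m$ in (3.3), and note that $b-s_j\ge b\varepsilon^j$. This gives
$$\sigma_j\le\frac{\xi_j}{(1-\varepsilon)\varepsilon^j}$$
wherever (3.3) holds. For $j=m-1$ we have used $\xi_j=v_j/b$. As $t_j\varepsilon^{-jr}\le t_0\varepsilon^j$, (3.4) implies
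$$\int(g^-+v_0)\xi_0^r\le(1-\varepsilon)^{-r}\sum_{j<m}\varepsilon^j\int g^+\xi_j^r.\tag{3.5}$$

*Step 3. Integration in $b$.*

Let $\nu$ be the unit mass at $1$ if $p=2$. If $p>2$, let $d\nu=(p-2)(b-1)^{p-3}\,db$ on $(1,\infty)$. For real numbers $x\ge y\ge0$,
$$\int\min\{x-y,\,x/b\}^r\,d\nu(b)=x^r-y^r.\tag{3.6}$$
This is clear if $p=2$ or $x=y$. Otherwise split the integral at $b=x/(x-y)$. The two parts equal $(x-y)y^{p-2}$ and $x^r-xy^{p-2}$.

Put $\psi_j=v_j^r-v_{j+1}^r$. Apply (3.5) to the chain $v_k\ge\dots\ge v_m$ and integrate with respect to $\nu$. We get
$$\int(g^-+v_k)\psi_k\le(1-\varepsilon)^{-r}\sum_{j=k}^{m-1}\varepsilon^{j-k}\int g^+\psi_j.$$
Now sum over $k$. Since
$$\sum_k\psi_k=v_0^r,\qquad\sum_kv_k\psi_k\ge\int_0^{v_0}s\,d(s^r)=\frac1qv_0^p,\tag{3.7}$$
we obtain (3.2).

*Step 4. The linear case.*

Now let $T$ be linear and $1<p<\infty$. Put $s_{-1}=0$ and $s_j=1/t_j$. At each point of $\Omega$, take the least nondecreasing concave majorant of the points $(0,0)$ and $(s_j,s_jv_j)$, $0\le j<m$. Let $u_j\in L_p$ be its value at $s_j$, let $\sigma_j$ be its slope on $[s_{j-1},s_j]$, and put $\sigma_m=0$. Then $u_{-1}=0$ and $v_0=\sigma_0\ge\dots\ge\sigma_m=0$. As before, (2.2) and summation by parts give
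$$\sum_{j=0}^{m-1}\int Au_j\,(\sigma_j^r-\sigma_{j+1}^r)\ge0.$$

Where $\sigma_j>\sigma_{j+1}$, we have $u_j=s_jv_j$, and hence $\sigma_j\le v_j$ by concavity. There we also have $v_j>v_{j+1}$, since equality would give $\sigma_{j+1}\ge v_j$. Thus $Au_j\le s_jAv_j\le g-\sigma_j$ on this set. By (3.7) applied to the $\sigma_j$, we get $\|v_0\|^p/q\le\int gv_0^r$, which implies (3.2). □

## 4. Almost Everywhere Convergence of the Algorithm

For $0<t<1$, let $w_t\in C$ be the unique solution of
$$w_t=(1-t)Tw_t+tSw_t.\tag{4.1}$$
Up to a change of parameter, this is the implicit path of [2, Section 3].

**Theorem 4.1.** *Let $(C,T,\mathcal F)$ be $\kappa$-admissible with $\kappa<1-1/p$. Assume that $p\ge2$ or that $T$ is linear. Let $x^*$ solve Problem 1.1, and let $\{x_n\}$ be generated by (1.2) and (1.3). Then $x_n\to x^*$ in order, hence almost everywhere, and*
$$\Big\|\sup_n|x_n-x^*|\Big\|\le K\big(\|x_1-x^*\|+\|\mathcal Fx^*\|\big),\tag{4.2}$$
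*where $K$ depends only on $p,\kappa,a$. Moreover, $w_t\to x^*$ in order as $t\to0^+$.*

*Proof.* The hypotheses are preserved under translation by $x^*$ and under the reflection $x\mapsto-x$. So we may assume that $x^*=0$, and it suffices to estimate positive parts. Put $f=S0=-\mathcal F0$. Then $T0=0$ and $Qf=0$.

Let $R=ST$ when treating the iterates and $R=S$ when treating the path. In both cases $R:C\to C$ is order preserving and $\kappa$-Lipschitzian, with $R0=f$. Write $G_\alpha=(1-\alpha)T+\alpha R$. In the respective cases, $y_n=G_{\alpha_n}y_{n-1}$ and $w_t=G_tw_t$.

Put $c_0=\frac12(1/q-\kappa)>0$. Fix $\varepsilon\in(0,1)$ so small that
$$\eta:=(1+\varepsilon)(1-\varepsilon)^{-p}-1\le c_0.$$
Choose an integer $L\ge2$ so large that $\gamma=1+3/L$ satisfies
$$\gamma L^{-a}<1,\qquad\frac\gamma{1-\gamma L^{-a}}\le1+\varepsilon,\qquad
\theta:=2^{1/p}\exp\Big(-\sum_{\ell=L}^{2L-1}\frac{1-\gamma\kappa}{\ell+3}\Big)<1.\tag{4.3}$$
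This is possible because $\theta\to2^{1/p-1+\kappa}<1$ as $L\to\infty$. Note that (4.3) forces $\gamma\kappa<1$. Let $H$ be a positive multiple of $L$ with $2^{-aH/L}\le\varepsilon^p$. Below, $K$ denotes constants depending only on $p,\kappa,a,\varepsilon$.

Fix an integer $k_0\ge0$. List the intervals of integers
$$[\ell2^k,(\ell+1)2^k),\qquad k\ge k_0,\quad L\le\ell<2L,$$
in increasing order as $I_1,I_2,\dots$. For $I_i=[\ell2^k,(\ell+1)2^k)$, put $\beta_i=((\ell+3)2^k)^{-a}$. The sequence $\{\beta_i\}$ decreases, $\beta_1\le(L2^{k_0})^{-a}$, $\beta_{i+L}=2^{-a}\beta_i$, and
$$\alpha_n\in[\beta_i,\gamma\beta_i]\quad\forall n\in I_i\cup I_{i+1}.\tag{4.4}$$

Define $\Phi_i:C\to C$ by
$$\Phi_ix=G_{\beta_i}x\vee G_{\gamma\beta_i}x.$$
This mapping preserves order, and $G_\alpha x\le\Phi_ix$ for all $\alpha\in[\beta_i,\gamma\beta_i]$. Since
$$|\Phi_ix-\Phi_iy|\le(1-\beta_i)|Tx-Ty|+\gamma\beta_i|Rx-Ry|,$$
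it is a contraction with constant $1-(1-\gamma\kappa)\beta_i$. For $u\in C$, let $P_iu$ be the unique fixed point of $x\mapsto u\vee\Phi_ix$. This is the solution of an obstacle problem:
$$P_iu\ge u,\qquad\Phi_iP_iu\le P_iu,\qquad\Phi_iP_iu=P_iu\ \text{ on }\{P_iu>u\}.\tag{4.5}$$

*Step 1. Construction of supersolutions.*

Fix $N\ge1$. Start with $(u,e)=(0,N)$, and repeat the following as long as $e\ge1$.

- Choose $j\in\{1,\dots,e\}$ maximizing $2^j\|P_ju-u\|$.
- For $\max\{j-H,0\}<i\le e$, put $U_i=u$ and $W_i=P_iu$.
- Replace $(u,e)$ by $(P_ju,\,j-H)$.

This defines $U_i$ and $W_i$ exactly once for each $i\le N$, with $\Phi_iW_i\le W_i$. List the successive values of $u$ in reverse order as
$$V=v_0\ge v_1\ge\dots\ge v_m=0.$$
Then $v_l=P_{j_l}v_{l+1}$ for indices with $j_{l+1}\ge j_l+H$, and $V\ge U_1\ge\dots\ge U_N\ge0$.

In each round, the choice of $j$ gives $\|W_i-U_i\|\le2^{j-i}\|P_ju-u\|$, where $j-i<H$. Also, $\sum\|h_l\|^p\le\|\sum h_l\|^p$ for nonnegative functions $h_l$. Hence
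$$\sum_{i\le N}\|W_i-U_i\|^p\le2^{pH}\|V\|^p,\qquad\sum_{i<N}\|U_i-U_{i+1}\|^p\le\|V\|^p,\tag{4.6}$$
and consequently
$$\sum_{i<N}\|W_i-W_{i+1}\|^p\le K\|V\|^p.\tag{4.7}$$

*Step 2. The functions $V=V_{k_0,N}$ satisfy*
$$\|V\|\le\frac{2\|f\|}{c_0},\qquad\limsup_{k_0\to\infty}\,\sup_N\|V\|\le\frac{\eta\|f\|}{c_0}.\tag{4.8}$$

Put $t_l=\beta_{j_l}$, so that $t_{l+1}\le\varepsilon^pt_l$. At almost every point of $\{v_l>v_{l+1}\}$, (4.5) gives $v_l=G_\alpha v_l$ for some $\alpha\in\{t_l,\gamma t_l\}$, that is,
$$Av_l=\frac\alpha{1-\alpha}(Rv_l-v_l).$$
By (4.3), the coefficient lies in $[t_l,(1+\varepsilon)t_l]$. Since $Rv_l\le RV$ and $v_l\ge0$, condition (3.1) holds with $g=RV+\varepsilon(RV)^+$. Proposition 3.1 yields
$$\frac1q\|V\|^p\le\int\big(RV+\eta(RV)^+\big)V^r.$$
Using $\|RV-f\|\le\kappa\|V\|$ and $\eta\le c_0$, we obtain
$$c_0\|V\|^p\le\int fV^r+\eta\|f\|\|V\|^r.\tag{4.9}$$
This proves the first bound in (4.8).

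At a point where $V>0$, we have $V=v_l>v_{l+1}$ for some $l$, so $AV\le Av_l\le\beta_1g^+$ by (2.3). Where $V=0$, (2.3) gives $AV\le0$. Hence $\|(AV)^+\|\to0$ as $k_0\to\infty$, uniformly in $N$.

We now use the standard comparison with the implicit path, as in [2, proof of Theorem 4.2, Step 3]. Let $z_t=tf+(1-t)Tz_t$. Then $Az_t=\frac t{1-t}(f-z_t)$, so (2.2) gives
$$\int(f-z_t)\big((V-z_t)^+\big)^r\le\frac{1-t}t\,\|(AV)^+\|\,\|V-z_t\|^r.$$
By Fact 2.1, $z_t\to Qf=0$. The mapping $x\mapsto(x^+)^r$ is uniformly continuous from bounded subsets of $L_p$ into $L_q$. Letting first $k_0\to\infty$ and then $t\to0^+$, we find that
$$\limsup_{k_0\to\infty}\,\sup_N\int fV^r\le0.$$
Together with (4.9), this proves the second bound in (4.8).

*Step 3. For $R=ST$, the block maxima $Y_i=\max_{n\in I_i}y_n$ satisfy*
$$\sum_{i\le N}\|(Y_i-V)^+\|^p\le K\big(\|Y_1\|+\|f\|\big)^p.\tag{4.10}$$

Put $d_i=\|(Y_i-W_i)^+\|$. Fix $i<N$, write $I_i=[\ell2^k,(\ell+1)2^k)$, and consider the sliding maxima
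$$M_n=\max_{0\le s<2^k}y_{n+s}.$$
While the window stays in $I_i\cup I_{i+1}$, (4.4) and order preservation give $M_{n+1}\le\Phi_iM_n$. Since $\Phi_iW_i\le W_i$, (2.1) gives
$$\|(M_{n+1}-W_i)^+\|\le\big(1-(1-\gamma\kappa)\beta_i\big)\|(M_n-W_i)^+\|.$$

If $\ell<2L-1$, then $I_{i+1}$ is the translate of $I_i$ by $2^k$. If $\ell=2L-1$, it is the union of the translates by $2^k$ and by $2^{k+1}$. Moreover, $2^k\beta_i\ge1/(\ell+3)$ because $a\le1$. Hence $\|(Y_{i+1}-W_i)^+\|\le\theta_id_i$, where
$$\theta_i=\exp\Big(-\frac{1-\gamma\kappa}{\ell+3}\Big)\times\begin{cases}1,&\ell<2L-1,\\2^{1/p},&\ell=2L-1.\end{cases}$$
Therefore
$$d_{i+1}\le\theta_id_i+\|W_i-W_{i+1}\|.$$

The product of any $L$ consecutive numbers $\theta_i$ equals $\theta<1$, and $d_1\le\|Y_1\|$. Iterating the last inequality and using Young's convolution inequality and (4.7), we get
$$\sum_{i\le N}d_i^p\le K(\|Y_1\|+\|V\|)^p.$$
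Since $(Y_i-V)^+\le(Y_i-W_i)^++(W_i-U_i)$, (4.10) follows from (4.6) and (4.8).

*Step 4. Convergence of the iterates.*

Keep $k_0$ fixed, and let $V_\infty\ge0$ be a weak cluster point of $V_{k_0,N}$ as $N\to\infty$. Each function $V\mapsto\|(Y_i-V)^+\|^p$ is convex and continuous, hence weakly lower semicontinuous. So (4.10) gives
$$\sum_{i=1}^\infty\|(Y_i-V_\infty)^+\|^p\le K\big(\|Y_1\|+\|f\|\big)^p.$$
In particular, $(Y_i-V_\infty)^+\to0$ almost everywhere. Using (4.8) as well, we obtain
$$\Big\|\sup_iY_i^+\Big\|\le K\big(\|Y_1\|+\|f\|\big),\qquad\limsup_{n\to\infty}y_n\le V_\infty.\tag{4.11}$$

By induction, $\|y_n\|\le\max\{\|x_1\|,\|f\|/(1-\kappa)\}$ for all $n$. Taking $k_0=0$ and one fixed $\varepsilon$ in (4.11), we conclude that
$$\Big\|\sup_ny_n^+\Big\|\le K(\|x_1\|+\|f\|).$$
Letting instead $k_0\to\infty$, we see from (4.8) and (4.11) that $\|\limsup_ny_n^+\|\le\eta\|f\|/c_0$. Since $\eta\to0$ as $\varepsilon\to0$, it follows that $y_n^+\to0$ almost everywhere.

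Thus the functions $h_n=\sup_{s\ge n}y_s^+$ belong to $C$ and tend to $0$ in norm. For $s\ge n$ we have $x_{s+1}=Ty_s\le Th_n$, and $\|Th_n\|\le\|h_n\|$. This proves (4.2) and the order convergence of $\{x_n\}$.

*Step 5. Convergence of the path.*

Take $R=S$. If $i\le N$ and $t\in[\beta_i,\gamma\beta_i]$, then $w_t\le\Phi_iw_t$, so
$$\|(w_t-W_i)^+\|\le\|(\Phi_iw_t-\Phi_iW_i)^+\|.$$
Since $\Phi_i$ is a strict contraction, (2.1) forces $w_t\le W_i$. By (4.6) and (4.8), (4.10) therefore holds for $Y_i=\sup\{w_t:\beta_i\le t\le\gamma\beta_i\}$. These intervals cover $(0,\beta_1]$, because consecutive ones intersect by (4.4).

The argument of Step 4 now shows that $\sup_{0<t\le s}w_t^+$ belongs to $L_p$ for small $s$ and decreases to $0$ as $s\to0^+$. □

## 5. Applications

### 5.1. Applications to Sequences of Nearly Nonexpansive Mappings

Algorithm 4.1 of [2] uses a sequence of mappings in place of $T$. The mappings $T_n$ below are nearly nonexpansive with defects $2e_n$. They need not be continuous or order preserving.

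**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, let $T_n:C\to C$ satisfy*
$$e_n:=\sup_{x\in C}\|T_nx-Tx\|<\infty,\qquad\sum_n\Big(\frac{e_n}{\alpha_n}\Big)^p<\infty.$$
*Then every sequence in $C$ generated by $x'_{n+1}=T_n(x'_n-\alpha_n\mathcal Fx'_n)$ converges to $x^*$ in order, hence almost everywhere.*

*Proof.* The distances $d_n=\|x_n'-x_n\|$ satisfy $d_{n+1}\le(1-(1-\kappa)\alpha_n)d_n+e_n$. Write $1-\kappa=c+c'$ with $cp>1$ and $c'>0$. By convexity,
$$d_{n+1}^p\le(1-c\alpha_n)^pd_n^p+(c')^{1-p}\alpha_n(e_n/\alpha_n)^p.$$
Fix $b\in(1,cp)$. Since $1/\alpha_n\le1+1/\alpha_{n-1}$, for large $n$ we have
$$\frac{d_{n+1}^p}{\alpha_n}\le\frac{d_n^p}{\alpha_{n-1}}-(b-1)d_n^p+(c')^{1-p}(e_n/\alpha_n)^p.$$
Summation gives $\sum d_n^p<\infty$, so $x_n'-x_n\to0$ in order. □

### 5.2. Applications to Zeros of Accretive Operators

**Corollary 5.2.** *Let $2\le p<\infty$. Let $B$ be an $m$-accretive operator in $L_p$ with $B^{-1}0\ne\emptyset$ whose resolvents $J^B_\lambda=(I+\lambda B)^{-1}$ preserve order. Let $Q$ be the retraction onto $B^{-1}0$ given by Fact 2.1.*

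(a) *For each $u\in L_p$, $J^B_\lambda u\to Qu$ in order as $\lambda\to\infty$.*

(b) *For fixed $\lambda>0$ and step sizes (1.3), the sequence $x_{n+1}=J^B_\lambda((1-\alpha_n)x_n)$ converges to $Q0$ in order, hence almost everywhere.*

*Proof.* For (a), take $T=J^B_1$ and $S\equiv u$. The resolvent identity gives $w_t=tu+(1-t)J^B_{1/t}u$, and Theorem 4.1 applies. For (b), take $T=J^B_\lambda$ and $S\equiv0$. □

The scheme in (b) is a case of the prox-Tikhonov method of Lehdili and Moudafi [12]; see [2, Section 7].

## 6. Counterexamples

Both examples make the iterates visit the solutions of a prescribed sequence of variational inequalities.

*Proposition 6.1.* Let $S=I-\mathcal F:L_p\to L_p$ be $\kappa$-Lipschitzian with $\kappa<1$, and let $\{\alpha_n\}$ satisfy (C1). Let $E_1,E_2,\dots$ be nonexpansive self-mappings of $L_p$ that fix $0$. Let $z_j$ solve (1.1) with $F[T]$ replaced by $D_j=\bigcap_{i\le j}F[E_i]$. Then there are numbers $c_j>0$ with $\sum c_j\le1$, and integers $n_1<n_2<\cdots$, such that the sequence (1.2) for
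$$T=I+\sum_jc_j(E_j-I),\qquad x_1=0,$$
satisfies $x_{n_j}-z_j\to0$ almost everywhere.

*Proof.* Put $c_1=1/2$ and $n_0=0$. Given $c_1,\dots,c_j$, let $x^{(j)}_n$ be the iterates (1.2), started at $0$, for $T^{(j)}=I+\sum_{i\le j}c_i(E_i-I)$. By Facts 2.2 and 2.3, they converge in norm to $z_j$. Choose $n_j>n_{j-1}$ with $\|x^{(j)}_{n_j}-z_j\|\le2^{-j}$, and put $c_{j+1}=2^{-j-1}/n_j$.

The ball of radius $\rho=\|S0\|/(1-\kappa)$ about $0$ is invariant under all the mappings involved. On this ball, $\|Tx-T^{(j)}x\|\le2\rho2^{-j}/n_j$. Each step of (1.2) is nonexpansive, so
$$\|x_{n_j}-z_j\|\le(1+2\rho)2^{-j}.$$
These bounds are summable, which proves the assertion. □

**Theorem 6.2.** *Let $1<p<2$, and let $\{\alpha_n\}$ satisfy (C1). There are a finite measure space, a function $f\in L_p$, and an order-preserving mapping $T:L_p\to L_p$ with $T0=0$ such that*

(a) *$T$ preserves integrals and is nonexpansive in every $L_s$ norm, $1\le s\le\infty$;*

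(b) *for $\mathcal Fx=x-f$ and $x_1=0$, the sequence (1.2) satisfies $\limsup_nx_n=\infty$ on a set of positive measure.*

*Proof.* For $l\ge1$, write $N=N_l=2^l$. Let $\Omega$ be the disjoint union of $[0,1)$ and intervals $\Gamma_l,Z_l$, $l\ge1$, with
$$\mu(\Gamma_l)=\frac1{3N^2},\qquad\mu(Z_l)=\frac1N.$$
Put $f=2lN$ on $\Gamma_l$ and $f=0$ elsewhere. Then $f\in L_p$, since $\sum_l l^p2^{l(p-2)}<\infty$.

Let $B_{l,k}=[k/N,(k+1)/N)$ for $0\le k<N$, and let $B_{l,N}=Z_l$. Enumerate the pairs $j=(l,k)$ lexicographically. With $\varphi(\xi)=(\xi-l(N-k))^+$, define
$$\begin{aligned}
E_jx(s)&=x(s)-\int_{B_{l,k}}\varphi(x(s)-x(t))\,d\mu(t),&&s\in\Gamma_l,\\
E_jx(t)&=x(t)+\int_{\Gamma_l}\varphi(x(s)-x(t))\,d\mu(s),&&t\in B_{l,k},
\end{aligned}$$
and $E_jx=x$ elsewhere. Then $E_j0=0$, and $E_j$ preserves integrals.

The difference quotients of $\varphi$ lie in $[0,1]$. So for given $x,y$, we have $E_jx-E_jy=\Lambda(x-y)$, where
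$$\Lambda d(s)=d(s)-\int\chi(s,t)\big(d(s)-d(t)\big)\,d\mu(t)$$
and $\chi$ is a symmetric kernel with values in $[0,1]$, supported on $(\Gamma_l\times B_{l,k})\cup(B_{l,k}\times\Gamma_l)$. Since $\Gamma_l$ and $B_{l,k}$ have measure at most $1$, the linear operator $\Lambda$ is positive. It also fixes constants and preserves integrals. Hence $E_j$ preserves order and is nonexpansive in every $L_s$ norm.

The fixed points of $E_j$ are the functions satisfying
$$x(s)-x(t)\le l(N-k)\quad\text{for almost all }(s,t)\in\Gamma_l\times B_{l,k}.\tag{6.1}$$
Put
$$h_{l,k}=\frac{l(N+k)}{3N+1}\in\Big[\frac l4,\,l\Big],\qquad g_{l,k}=h_{l,k}\big(\mathbf 1_{B_{l,k}}-3N\mathbf 1_{\Gamma_l}\big).$$
We claim that the solution $z_j$ for $j=(l,k)$ is
$$z=f+g_{l,k}+\sum_{l'<l}g_{l',N_{l'}}.$$

Indeed, $z\ge0$, $z=h_{l,k}$ on $B_{l,k}$, and $z=l(N-k)+h_{l,k}$ on $\Gamma_l$. So $z$ satisfies (6.1) with equality for $(l,k)$. Since $h_{l,k}\le l$, it also satisfies (6.1) for each $(l,k')$ with $k'<k$. The same reasoning applies to each $l'<l$, with equality for $(l',N_{l'})$. Thus $z\in D_j$.

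Now let $v\in D_j$. For each pair at which equality was found, $(v-z)(s)\le(v-z)(t)$ on the corresponding product $\Gamma\times B$. Hence the mean of $J_p(v-z)$ over $\Gamma$ is at most its mean over $B$. The corresponding function $g$ has integral zero, so $\int g\,J_p(v-z)\ge0$. Summing over these pairs gives $\int(z-f)J_p(v-z)\ge0$, which proves the claim.

For each $l$, the sets $B_{l,k}$ with $k<N$ cover $[0,1)$, and $z_{(l,k)}\ge l/4$ on $B_{l,k}$. Therefore $\limsup_jz_j=\infty$ on $[0,1)$. Proposition 6.1 gives a mapping $T$ satisfying (b). As a convex combination of $I$ and the $E_j$, it has the other stated properties. □

The second example iterates the familiar extremal configuration for Hardy's inequality. Each stage amplifies a local value by almost $q$, which offsets the contraction factor $1/q$.

**Theorem 6.3.** *Let $1<p<\infty$, and let $\{\alpha_n\}$ satisfy (C1). There are a $\sigma$-finite measure space, positive linear operators $T,U$ on $L_p$ of norm at most $1$, and $f\in L_p$ with the following property. For*
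$$\mathcal Fx=x-\Big(1-\frac1p\Big)Ux-f,\qquad x_1=0,$$
*the sequence (1.2) satisfies $\limsup_nx_n=\infty$ on a set of positive measure.*

*Proof.* For $\lambda>0$ and $\tau\in\mathbb R$, define $E_{\lambda,\tau}$ on $L_p(\mathbb R)$ by
$$E_{\lambda,\tau}g(s)=\begin{cases}\displaystyle e^{\lambda(s-\tau)/p}\int_{-\infty}^\tau\lambda e^{\lambda(\xi-\tau)/q}g(\xi)\,d\xi,&s<\tau,\\[2mm] g(s),&s\ge\tau.\end{cases}$$
This is a positive projection, and it has norm $1$ by Hölder's inequality. Its range consists of the functions proportional to $e^{\lambda s/p}$ on $(-\infty,\tau)$, so the range decreases as $\tau$ increases.

Choose positive integers $M_l$ with $\sum_{l\ge1}4^{lp}M_l^{1-p}<\infty$. Let $\Omega$ be the disjoint union of copies $\mathbb R_0$ and $\mathbb R_{l,m}$ of the line, where $l\ge1$ and $1\le m\le M_l$. Writing $g_0$ and $g_{l,m}$ for the components of $g\in L_p(\Omega)$, define
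$$(Ug)_{l,1}=0,\qquad(Ug)_{l,m}=g_{l,m-1}\ \ (m\ge2),\qquad(Ug)_0=\sum_l2^{-l}g_{l,M_l}.$$
Then $U$ is positive, and $\|U\|\le1$ by convexity. Put $f_0=0$ and $f_{l,m}=4^lM_l^{-1}\mathbf 1_{[-1,1]}$. Then $f\in L_p$, and $Sx=f+Ux/q$.

Let $\lambda_{l,m}=(2qM_l)^m$, and choose integers $N_l\ge\lambda_{l,M_l}$. Enumerate the pairs $j=(l,k)$, $1\le k\le N_l$, lexicographically, and put $\tau=k/N_l$. Let $E_j$ act

- as $E_{\lambda_{l,m},\tau}$ on each $\mathbb R_{l,m}$;
- as $E_{\lambda_{l',m},1}$ on each $\mathbb R_{l',m}$ with $l'<l$;
- as the identity on all other components.

The ranges of the $E_j$ decrease, so $D_j$ is the range of $E_j$. The retraction of Fact 2.1 for the mapping $E_j$ is $E_j$ itself. Hence $z=z_j$ satisfies $z=E_j(f+Uz/q)$, and Picard iteration from $0$ shows that $z\ge0$.

On $\mathbb R_{l,m}$ we have $z(s)=b_me^{\lambda_{l,m}(s-\tau)/p}$ for $s<\tau$, with constants $b_m\ge0$. Put $b_0=0$. Since $[\tau-1,\tau]\subseteq[-1,1]$, evaluating the integrals gives
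$$b_m\ge\frac{4^l}{M_l}\,q\big(1-e^{-\lambda_{l,m}/q}\big)+\frac{b_{m-1}}{1+1/(2pM_l)}\ge\frac{4^l}{2M_l}+\Big(1-\frac1{2M_l}\Big)b_{m-1}.$$
As $(1-1/(2M_l))^{M_l}\ge1/2$, it follows that $b_{M_l}\ge4^{l-1}$.

On $\mathbb R_0$ we have $z=Uz/q$. Therefore, on this component,
$$z_j(s)\ge\frac{2^{l-2}}{eq}\quad\text{for }\frac{k-1}{N_l}\le s<\frac k{N_l}.$$
Hence $\limsup_jz_j=\infty$ on $[0,1)\subset\mathbb R_0$. The mapping $T$ given by Proposition 6.1 is linear and positive, has norm at most $1$, and has the required property. □

*Proof of Theorem 1.4.* Sufficiency in both parts is Theorem 4.1. If $p<2$, the triple of Theorem 6.2 is $\kappa$-admissible for every $\kappa$, because its mapping $S$ is constant. If $\kappa\ge1-1/p$, the triple of Theorem 6.3 is $\kappa$-admissible and its mapping $T$ is linear. □

## 7. Concluding Remarks

(I) The two thresholds have different origins. The condition $p\ge2$ comes from the nonlinearity of $T$ and is needed even for Halpern's iteration. The condition $\kappa<1-1/p$ comes from the operator $\mathcal F$ and is needed even for linear $T$. By Theorems 6.2 and 6.3, no fixed step-size sequence satisfying (C1) removes either one.

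(II) In [2], $\mathcal F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive. Then $I-\mathcal F$ has Lipschitz constant $\sqrt{(1-\delta)/\lambda}$, and norm convergence is proved when $\delta+\lambda>1$. Under our order assumptions, with $p\ge2$ and step sizes (1.3), Theorem 4.1 gives almost everywhere convergence whenever $\delta+\lambda(1-1/p)^2>1$.

(III) Theorem 1.3 is the special case of Theorem 4.1 in which $T$ is linear, $S$ is constant, and $a=1$. It was not used in the proof.

(IV) The positive results are proved only for the step sizes (1.3). We have not determined all step sizes for which they hold, nor the best constant in (4.2).
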